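\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{{\it Remark}}[section]
\newtheorem{lem}{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\begin{frontmatter}
\title{Sparsity limits of two-stage linear discriminant analysis: constrained versus penalized $l_1$ selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-stage linear discriminant analysis (TLDA) selects features by a constrained $l_1$ program and refits LDA on them, in order to obtain a convergence rate free of the dimension $p$. We determine how large the number $p_0$ of important features can be. The classes are Gaussian with a well-conditioned covariance matrix, $p_0\to\infty$, $p_0\log p=o(n)$, and the tuning parameter is at least its usual theoretical value $\la_n$. For nonzero coefficients of comparable size, the limit for TLDA is of order $\sqrt{n/\log p}$. Beyond it, we construct a model in which the gain in rate is lost at all such tuning parameters simultaneously. The penalized $l_1$ program has the same limit when its tuning parameter is fixed in advance. When that parameter is chosen in $[\la_n,2\la_n]$ to maximize the sample Mahalanobis distance, the limit rises to $\max\{n/\log^3p,(n/\log p)^{3/5}\}$. A second model shows that no choice above $\la_n$ does better.
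\end{abstract}
\end{frontmatter}

\section{Introduction}
When the dimension $p$ is much larger than the sample size $n$, linear discriminant analysis (LDA) can be as poor as guessing (Bickel and Levina, 2004). A common remedy is to assume that the discriminant direction has only $p_0$ nonzero entries and to estimate it by an $l_1$ method. Such methods come in two forms. The constrained form of Cai and Liu (2011) is a linear program modeled on the Dantzig selector (Cand\`es and Tao, 2007). The penalized form is a quadratic program modeled on the Lasso; see Fan et al. (2012) and Mai et al. (2012, 2019).

Wang et al. (2013) proposed to use the linear program for selection only, and then to apply classic LDA to the selected features. They proved that this two-stage LDA (TLDA) has a convergence rate that does not involve $p$, provided that the smallest nonzero coefficient $c_p$ is large enough and $p_0=o(\sqrt{n/\log p})$. They attributed the restriction on $p_0$ to the instability of the second stage, and left its improvement open.

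Later work does not settle this question. Cai and Zhang (2019) showed that, for bounded class separation and without a condition on $c_p$, the minimax excess error is of order $p_0\log p/n$. Kolar and Liu (2015) proved selection consistency of the penalized method with $n$ of order $p_0\log p$. Their theorem needs an irrepresentable condition, which they remove only for exhaustive search.

In linear regression, Bickel et al. (2009) obtained parallel bounds for the Lasso and the Dantzig selector. Under eigenvalue conditions alone, such bounds ensure that all important variables are kept when $c_p$ exceeds a multiple of $\la_n\sqrt{p_0}$, where $\la_n$ is the usual tuning level (Meinshausen and Yu, 2009; van de Geer et al., 2011). Refitting along the Lasso path was proposed by Efron et al. (2004) and Meinshausen (2007). Belloni and Chernozhukov (2013) proved that refitting is at least as good as the Lasso in rate, and better when all important variables and few others are selected. Zhang (2010) removed the factor $\log p$ for $c_p$ of order $\la_n$, but by solving a sequence of $l_1$ programs over all $p$ variables.

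In this work, we find the limits of one $l_1$ selection followed by one refit. We assume Gaussian classes, bounded eigenvalues, $p_0\to\infty$, $p_0\log p=o(n)$ and $c_p\ge\la_n$, and we consider tuning parameters $\la\ge\la_n$. The two forms turn out to behave differently. When $c_p$ is below a small multiple of $\la_np_0^{1/2}$, the linear program can discard coefficients of total squared size of order $p_0\la_n^2$ at every such $\la$. The restriction in Wang et al. (2013) is therefore necessary for TLDA, and it comes from the first stage. The quadratic program can lose as much at any one prescribed $\la$, but not throughout $[\la_n,2\la_n]$. A simple choice in this interval reduces the loss to order $p_0\la_n^3/c_p$, in addition to the parametric error. This cubic term cannot be improved when $c_p$ is below a small multiple of $\la_np_0^{1/3}$, and it disappears above a large multiple. The lower bounds assume that $c_p$ is at most a small constant times the root mean square of the nonzero coefficients. To our knowledge, both the cubic law and this separation of the two programs are new.

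Section 2 states the results. Section 3 constructs the two models behind the lower bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{Methods}
Consider two equally likely classes $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Put $\delta=\mu_1-\mu_2$, $\mu_a=(\mu_1+\mu_2)/2$ and $\beta_0=\Sigma^{-1}\delta$. Fisher's rule has the misclassification rate
\[
R=\Phi(-\Delta_p^{1/2}),\qquad \Delta_p=\beta_0^\top\Sigma\beta_0/4 .
\]
We observe independent samples of sizes $n_1$ and $n_2$, with $n=n_1+n_2$. Let $\bar X_1,\bar X_2$ be their means and $S_n$ the pooled maximum likelihood estimator of $\Sigma$. We write
\[
\hat\delta=\bar X_1-\bar X_2,\qquad \hat\mu_a=(\bar X_1+\bar X_2)/2,\qquad \xi=\hat\delta-S_n\beta_0 .
\]
The $l_q$ norm is $|\cdot|_q$ and the spectral norm is $\|\cdot\|$. Index sets used as subscripts denote subvectors and submatrices. The set of important features is $\A=\supp(\beta_0)$, and we suppose that $|\A|=p_0$ and $\min_{j\in\A}|\beta_{0j}|\ge c_p$.

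The first stage is one of the programs
\begin{align}
\hat\beta^\la&\in\arg\min\{|\beta|_1:\ |S_n\beta-\hat\delta|_\infty\le\la\},\label{LP}\\
\check\beta^\la&\in\arg\min\{\tfrac12\beta^\top S_n\beta-\hat\delta^\top\beta+\la|\beta|_1\}.\label{QP}
\end{align}
Given a selected set $\T$, let $\beta^*(\T)$ equal $((S_n)_{\T\T})^{-1}\hat\delta_\T$ on $\T$ and zero elsewhere. The second stage assigns $X$ to class 1 when $(X-\hat\mu_a)^\top\beta^*(\T)>0$. Its misclassification rate, given the samples, is denoted by $R_\T$. Both stages use the same samples.

TLDA uses (\ref{LP}) and the set $\A^*$ of the $p_0$ entries of largest absolute value. Zero entries cannot be ranked, so we take $\A^*$ to be the whole support if it has fewer than $p_0$ elements. We measure performance by $\log(R_\T/R)$, which is equivalent to $R_\T/R-1$ when either tends to zero.

Two deterministic facts underlie our results. The first shows that discarded coefficients cannot be made up for in the second stage. Let $L(\T)=\sum_{j\notin\T}\beta_{0j}^2$.

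\begin{prop}\label{p1}
If $\la_{\min}(\Sigma)\ge c_0^{-1}$, then any rule that uses only the features in $\T$ has a misclassification rate of at least $R\exp\{L(\T)/(8c_0)\}$.
\end{prop}

The second is an identity for the refitting error along the path of (\ref{QP}). Write
\[
\T_\la=\supp(\check\beta^\la),\qquad z^\la=(\hat\delta-S_n\check\beta^\la)/\la,\qquad g_\la=\beta_0-\beta^*(\T_\la).
\]

\begin{prop}\label{p2}
Let $0<\la_1<\la_2$. Suppose that, for each $\la\in[\la_1,\la_2]$, (\ref{QP}) has a unique solution and $(S_n)_{\T_\la\T_\la}$ is invertible. Then
\[
\int_{\la_1}^{\la_2}\big(g_\la^\top S_ng_\la+\xi^\top g_\la\big)\frac{d\la}{\la^2}
=\beta_0^\top(z^{\la_1}-z^{\la_2})\le\frac{2}{c_p}\,|\check\beta^{\la_2}-\beta_0|_2^2 .
\]
\end{prop}

Thus, apart from noise, the squared error after refitting is on average over $[\la,2\la]$ smaller than the first-stage squared error at $2\la$ by a factor of order $\la/c_p$.

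We now specify the asymptotic setting. Fix any $c_0>1$. As in Wang et al. (2013), let
\[
\la_n=C_0\sqrt{\Delta_p\log p/n},
\]
where $C_0$ is any constant that is sufficiently large in terms of $c_0$. All the theorems assume
\begin{equation}\label{cond}
\begin{gathered}
c_0^{-1}\le n_1/n_2\le c_0,\qquad \Delta_p\ge c_0^{-1},\qquad c_p\ge\la_n,\\
p_0\to\infty,\qquad p_0\log p=o(n).
\end{gathered}
\end{equation}
Let $\Theta$ be the set of models with the given $p,p_0,c_p,\Delta_p$ for which the eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$. The letters $C$ and $c$ denote positive constants that depend only on $c_0$ and may change between occurrences. ``With high probability'' means with probability $1-O(p^{-1}+e^{-p_0})$, uniformly over $\Theta$.

Our first theorem is a benchmark. It follows from standard $l_2$ bounds of the kind in Bickel et al. (2009) and Cai and Zhang (2019).

\begin{thm}\label{t1}
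Assume (\ref{cond}), and compute $\A^*$ from (\ref{LP}) or (\ref{QP}) with $\la=\la_n$. For every model in $\Theta$, the following hold with high probability.\\
(1) $\log(R_{\A^*}/R)\le Cp_0\la_n^2$.\\
(2) If $c_p\ge C\la_np_0^{1/2}$, then $\A^*=\A$ and $\log(R_{\A^*}/R)\le C\Delta_pp_0/n$.
\end{thm}

We call $\Delta_pp_0/n$ the oracle rate. It is smaller than $p_0\la_n^2$ by a factor of order $\log p$.

Every model in $\Theta$ satisfies $\Delta_p\ge p_0c_p^2/(4c_0)$. For the lower bounds we assume this inequality with a larger constant $C_1=C_1(c_0)$,
\begin{equation}\label{room}
\Delta_p\ge C_1p_0c_p^2 .
\end{equation}

\begin{thm}\label{t2}
Assume (\ref{cond}), (\ref{room}) and $c_p\le c\la_np_0^{1/2}$. There is a model in $\Theta$ such that, with high probability, for all $\la\ge\la_n$ and all solutions of (\ref{LP}),
\[
L(\supp(\hat\beta^\la))\ge cp_0\la_n^2 .
\]
Hence every rule based on a subset of $\supp(\hat\beta^\la)$ has a misclassification rate of at least $R\exp(cp_0\la_n^2)$.
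\end{thm}

Theorem \ref{t2} holds however $\la\ge\la_n$ and the number of retained features are chosen, even with knowledge of the model. For the penalized program, Proposition \ref{p2} suggests a search over a short piece of the path.

\begin{algorithm}[h]
\caption{Two-stage LDA along the penalized path}
\begin{algorithmic}[1]
\State Compute the supports $\T_\la$ of the solutions of (\ref{QP}) for $\la_n\le\la\le2\la_n$.
\State Among them, let $\hat\T$ maximize $\hat\delta_\T^\top((S_n)_{\T\T})^{-1}\hat\delta_\T$.
\State Assign $X$ to class 1 if $(X-\hat\mu_a)^\top\beta^*(\hat\T)>0$, and to class 2 otherwise.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t3}
Assume (\ref{cond}). For every model in $\Theta$, with high probability, Algorithm 1 is well defined, $|\hat\T|\le Cp_0$, and
\begin{equation}\label{cubic}
|\beta^*(\hat\T)-\beta_0|_2^2+\log\frac{R_{\hat\T}}{R}\le C\Big(\frac{\Delta_pp_0}{n}+\frac{p_0\la_n^3}{c_p}\Big).
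\end{equation}
If $c_p\ge C\la_np_0^{1/3}$, the term $p_0\la_n^3/c_p$ can be omitted.
\end{thm}

The last theorem shows that a fixed $\la$ would not suffice and that the cubic term is sharp.

\begin{thm}\label{t4}
Assume (\ref{cond}) and (\ref{room}).\\
(1) If $c_p\le c\la_np_0^{1/2}$, then for each nonrandom $\la\ge\la_n$ there is a model in $\Theta$ such that $L(\T_\la)\ge cp_0\la_n^2$ with high probability.\\
(2) If $c_p\le c\la_np_0^{1/3}$, then there is a model in $\Theta$ such that, with high probability, $L(\T_\la)\ge cp_0\la_n^3/c_p$ for all $\la\ge\la_n$.\\
In both cases, a lower bound of the same order holds for $\log(R'/R)$, where $R'$ is the misclassification rate of any rule based on a subset of $\T_\la$.
\end{thm}

\begin{remark}
Wang et al. (2013) require $c_p^2/(\Delta_pp_0\sqrt{\log p/n})\to\infty$. Since $\Delta_p\ge p_0c_p^2/(4c_0)$, this forces $p_0=o((n/\log p)^{1/4})$. Theorems \ref{t1} and \ref{t2} show that $\sqrt{\log p/n}$ in their condition can be replaced by $\log p/n$, and by nothing of smaller order.
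\end{remark}

\begin{remark}\label{flat}
Say that the coefficients have comparable size if $C_1\le\Delta_p/(p_0c_p^2)=O(1)$. Then $\la_n/c_p$ is of order $\sqrt{p_0\log p/n}$, and the right side of (\ref{cubic}) is of order
\[
\frac{\Delta_pp_0}{n}\Big(1+\sqrt{p_0\log^3p/n}\Big).
\]
The four theorems give Table \ref{tab}. In each row, the oracle rate is attained throughout $\Theta$ if $p_0/p^*\to0$, and it fails for some model if $p_0/p^*\to\infty$. In the last row, $p^*=n/\log^3p$ whenever $\log p\le n^{1/6}$.
\end{remark}

\begin{table}[h]
\centering
\caption{Limits for the oracle rate under (\ref{cond}), for coefficients of comparable size.}\label{tab}
\begin{tabular}{lll}
\hline
First stage & Choice of $\la\ge\la_n$ & Limit $p^*$\\
\hline
Constrained & best possible & $(n/\log p)^{1/2}$\\
Penalized & fixed in advance & $(n/\log p)^{1/2}$\\
Penalized & Algorithm 1, or best possible & $\max\{n/\log^3p,\ (n/\log p)^{3/5}\}$\\
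\hline
\end{tabular}
\end{table}

\section{Examples}\label{ex}
We define the two models through $\Omega=\Sigma^{-1}$, and set $\mu_2=0$ and $\mu_1=\Sigma\beta_0$. Let
\[
\tau=c_p/\la_n\ge1,\qquad \rho=(1-c_0^{-1})/4 .
\]
The matrix $\Omega$ is symmetric with unit diagonal, and all off-diagonal entries not specified below are zero. In particular, the features outside $\A$ are independent noise. The number $b>0$ will be fixed afterwards.

\begin{itemize}
\item Model 1. Let $\ell=\lceil(8\tau/\rho)^2\rceil$, $\alpha=\rho/\sqrt\ell$ and $m=\lfloor\rho^2p_0/(2\ell)\rfloor$. Partition $\A$ into sets $H$ and $D$ of size $m$, sets $F_j$ $(j\in H)$ of size $\ell$ with union $F$, and a remainder $V$. Put
\[
\Omega_{ij}=\alpha\quad(j\in H,\ i\in F_j),\qquad \Omega_{ii'}=-1/|V|\quad(i\in F,\ i'\in V).
\]
The entries of $\beta_0$ are $c_p$ on $H\cup D$ and $b$ on $F\cup V$.

\item Model 2. Given a nonempty $\K\subseteq\{0,1,\dots,\lceil\tau\rceil\}$, let $m=\lfloor\rho^2p_0/(8|\K|\tau^2)\rfloor$. Partition $\A$ into sets $H_k$ $(k\in\K)$ of size $m$ and a remainder $V$. Put
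\[
\Omega_{ij}=k/|V|\quad(i\in V,\ j\in H_k).
\]
The entries of $\beta_0$ are $c_p$ on each $H_k$ and $b$ on $V$.
\end{itemize}

In both models $|V|\ge p_0/2$. In Model 1, $\|\Omega_{HF}\|\le\rho$ and $\|\Omega_{FV}\|^2=m\ell/|V|\le\rho^2$. In Model 2, the off-diagonal block has squared norm at most $4\tau^2m|\K|/|V|\le\rho^2$. Hence $\|\Omega-I\|\le2\rho$, and the eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.

By (\ref{room}) and continuity, we can choose $b>0$ so that $\beta_0^\top\Sigma\beta_0=4\Delta_p$. The eigenvalue bounds then give
\begin{equation}\label{b}
(4C_1/c_0-1)c_p^2\le b^2\le8c_0\Delta_p/p_0 .
\end{equation}
We take $C_1$ large, so that in particular $b\ge8c_p$. Both models then belong to $\Theta$.

The idea of each model can be seen with $(\Sigma,\delta)$ in place of $(S_n,\hat\delta)$ and $\la_n\le\la\le2c_p$. The feasible points of (\ref{LP}) are then $\beta_0-\Omega r$ with $|r|_\infty\le\la$. In Model 1, their entries on $F\cup V$ are positive, and the sum of these entries does not depend on $r_F$. The program can therefore use $r_{F_j}$, at no cost, to cancel the important coefficient $j\in H$. It does so at every such $\la$. The set $D$ takes care of larger $\la$.

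In Model 2, the penalized solution on $H_k$ is $c_p-k\la$, soft-thresholded at $\la$. It vanishes only while $|c_p/\la-k|\le1$. As $\la$ grows further, the feature returns with the wrong sign, and the refit corrects it. The eigenvalue bound allows about $p_0/\tau^2$ such features, and about $\tau$ values of $k$ are needed to cover all $\la$. This leaves about $p_0/\tau^3$ missing features at each $\la$.

\section{Discussions}
We have shown that the sparsity range of TLDA is limited by its linear program. For coefficients of comparable size and $\la\ge\la_n$, tuning cannot extend this range. A search along the penalized path extends it at least to order $n/\log^3p$, without an irrepresentable condition. Since $c_0>1$ is arbitrary, the difference already appears for covariance matrices close to the identity in spectral norm.

The lower bounds concern selection by (\ref{LP}) or (\ref{QP}) followed by an arbitrary rule on the selected features. They are not minimax bounds over all classifiers, and they do not apply to multi-stage methods that can readmit a discarded feature. They also assume $\la\ge\la_n$. If $p\ge n^2$, then in both models, with probability tending to one, neither program has a solution for $\la\le c\sqrt{\Delta_p\log p/n}$; see Section A.7. The remaining interval, whose endpoints differ by a constant factor, is not covered by our results. As in Wang et al. (2013), the theoretical level $\la_n$ depends on $\Delta_p$.

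Finally, the estimation bound in Theorem \ref{t3} is not special to classification. Consider $y=\mathbf X\beta_0+\varepsilon$, with independent $N_p(0,\Sigma)$ rows and independent standard normal errors. Put $S_n=\mathbf X^\top\mathbf X/n$, $\hat\delta=\mathbf X^\top y/n$ and $\la_n=C_0\sqrt{\log p/n}$. Then $\xi=\mathbf X^\top\varepsilon/n$ satisfies (\ref{xi}) below with $\Delta_p$ replaced by 1, and the proof applies unchanged. Under the same conditions on $\Sigma$, $p_0$ and $c_p$, least squares on the best-fitting Lasso support in $[\la_n,2\la_n]$ has squared error $O(p_0/n+p_0\la_n^3/c_p)$ with high probability. This is $O(p_0/n)$ as soon as $c_p\ge\la_n\log p$.

\section*{Appendix A: Proofs}
We write $S=S_n$. Let $\psi(a)=\Phi'(a)/\Phi(-a)$, and recall that $a\le\psi(a)\le a+1$ for $a\ge0$. A vector $x$ solves (\ref{QP}) if and only if $(\hat\delta-Sx)/\la\in\partial|x|_1$.

\subsection*{A.1. Proofs of Propositions \ref{p1} and \ref{p2}}
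The Bayes error for the features in $\T$ is $\Phi(-\Delta_\T^{1/2})$, where $\Delta_\T=\delta_\T^\top(\Sigma_{\T\T})^{-1}\delta_\T/4$. We have
\[
4(\Delta_p-\Delta_\T)=\min_{\supp(x)\subseteq\T}(\beta_0-x)^\top\Sigma(\beta_0-x)\ge L(\T)/c_0 .
\]
The derivative of $t\mapsto\log\Phi(-\sqrt t)$ is $-\psi(\sqrt t)/(2\sqrt t)\le-1/2$. This proves Proposition \ref{p1}.

For Proposition \ref{p2} we use the piecewise linearity of the path, as in Efron et al. (2004). If the solution has support $\T$ and signs $s$ on $\T$, then
\begin{equation}\label{affine}
\check\beta^\la=\beta^*(\T)-\la w,\qquad w_\T=(S_{\T\T})^{-1}s,\quad w_{\T^c}=0 .
\end{equation}
For fixed $(\T,s)$, the optimality conditions are linear inequalities in $\la$, so they hold on an interval. There are finitely many such intervals. Formula (\ref{affine}) also gives a solution at their endpoints, so the path is continuous by uniqueness.

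Inside an interval, $z^\la=y/\la+Sw$, where $y=\hat\delta-S\beta^*(\T)=\xi+Sg_\la$. Thus
\begin{equation}\label{der}
dz^\la/d\la=-(\xi+Sg_\la)/\la^2 .
\end{equation}
Since $y_\T=0$, we have $\beta_0^\top y=g_\la^\top y=g_\la^\top Sg_\la+\xi^\top g_\la$. Integration gives the identity.

For the inequality, $|z^{\la_1}|_\infty\le1$ implies
\[
\beta_0^\top(z^{\la_1}-z^{\la_2})\le\sum_{j\in\A}\big(|\beta_{0j}|-\beta_{0j}z_j^{\la_2}\big).
\]
The $j$th term is zero if $\check\beta^{\la_2}_j\beta_{0j}>0$. Otherwise $|\check\beta_j^{\la_2}-\beta_{0j}|\ge|\beta_{0j}|\ge c_p$, and the term is at most $2|\beta_{0j}|\le2(\check\beta_j^{\la_2}-\beta_{0j})^2/c_p$. \qed

\subsection*{A.2. Preliminary bounds}
From now on $n$ is large. We can write $S=Z^\top Z/n$, where $Z$ has $n-2$ independent $N_p(0,\Sigma)$ rows and is independent of $(\bar X_1,\bar X_2)$.

We use the standard Gaussian deviation bounds (Davidson and Szarek, 2001) in the following form. Let the set $\B$ and the unit vector $v$ be nonrandom, and let $1\le t\le n-|\B|$. With probability at least $1-Ce^{-t}$, each of
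\begin{equation}\label{dev}
\|(S-\Sigma)_{\B\B}\|,\quad|((S-\Sigma)v)_\B|_2,\quad|(\bar X_k-\mu_k)_\B|_2,\quad|v^\top(\bar X_k-\mu_k)|
\end{equation}
is at most $C\sqrt{(|\B|+t)/n}$. The second bound is the spectral bound on the span of $v$ and the coordinates in $\B$. Since $|\beta_0|_2^2\le4c_0\Delta_p$ and $\Delta_p\ge c_0^{-1}$, with the same probability
\begin{equation}\label{xi}
|\xi_\B|_2\le C\sqrt{\Delta_p(|\B|+t)/n}.
\end{equation}

Put $N(v)=|v|_2+|v|_1/\sqrt{p_0}$ and $\epsilon_n=C\sqrt{p_0\log p/n}=o(1)$. Let $\E$ be the event that
\begin{equation}\label{event}
\begin{gathered}
|\xi|_\infty\le C\la_n/C_0\le\la_n/8,\\
|u^\top(S-\Sigma)v|\le\epsilon_nN(u)N(v)\quad\text{for all }u,v .
\end{gathered}
\end{equation}
Then $P(\E)=1-O(p^{-1})$. The first line follows from (\ref{xi}) for singletons. For the second, a union bound gives $\|(S-\Sigma)_{\B\B}\|\le\epsilon_n$ for all $|\B|\le2p_0$. Now cut $u$ and $v$ into blocks of $p_0$ entries in decreasing order of magnitude. The $l_2$ norms of these blocks sum to at most $N(u)$ and $N(v)$.

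Call a vector sparse if it has at most $Cp_0$ nonzero entries. On $\E$, if $N(v)\le C|v|_2$ and $|\B|\le Cp_0$, then
\begin{equation}\label{re}
\frac{|v|_2^2}{2c_0}\le v^\top Sv\le2c_0|v|_2^2,\qquad|(Sv)_\B|_2\le2c_0|v|_2 .
\end{equation}
This applies in particular to sparse $v$. The next lemma uses the arguments of Bickel et al. (2009).

\begin{lem}\label{l1}
On $\E$, for all $\la\ge\la_n$, both programs have solutions. For any solution $x$ of either program, $h=x-\beta_0$ satisfies
\[
|h|_1\le3\sqrt{p_0}\,|h|_2,\qquad|h|_2\le7c_0\la\sqrt{p_0}.
\]
The solution of (\ref{QP}) is unique, and $|z_j^\la|\ge1/2$ for at most $Cp_0$ indices $j$. The same holds with $(\Sigma,\delta)$ in place of $(S,\hat\delta)$.
\end{lem}

\noindent{\it Proof.} In (\ref{LP}), $\beta_0$ is feasible, so $|h_{\A^c}|_1\le|h_\A|_1$. In (\ref{QP}), the objective at $\beta_0+h$ minus that at $\beta_0$ equals
\[
\tfrac12h^\top Sh-\xi^\top h+\la(|\beta_0+h|_1-|\beta_0|_1).
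\]
This tends to infinity with $|h|_1$, and it is at least $\la(7|h_{\A^c}|_1-9|h_\A|_1)/8$. Existence and the first inequality follow in both cases.

In both cases also $|Sh|_\infty\le9\la/8$. By (\ref{re}), $|h|_2^2/(2c_0)\le(27/8)\la\sqrt{p_0}|h|_2$, which gives the second inequality.

If $|z_j^\la|\ge1/2$, then $|(Sh)_j|\ge3\la/8$. A set of $\lceil1400c_0^4p_0\rceil$ such indices would contradict (\ref{re}). Finally, the difference $v$ of two minimizers of (\ref{QP}) is sparse, and convexity forces $v^\top Sv=0$. Hence $v=0$. The pair $(\Sigma,\delta)$ satisfies (\ref{event}) trivially. \qed

\medskip
Let $q(x)=x^\top Sx-2\hat\delta^\top x$. The refit $\beta^*(\T)$ minimizes $q$ over vectors supported on $\T$, and the minimum is $-\hat\delta_\T^\top(S_{\T\T})^{-1}\hat\delta_\T$. Moreover,
\[
q(\beta_0-g)-q(\beta_0)=g^\top Sg+2\xi^\top g .
\]
Suppose that $x,x'$ are sparse, and that $|\xi_\B|_2\le\omega$ both for $\B=\supp(x-\beta_0)$ and for $\B=\supp(x'-\beta_0)$. On $\E$, (\ref{re}) then gives
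\begin{equation}\label{comp}
q(x')\le q(x)\quad\Longrightarrow\quad|x'-\beta_0|_2^2\le C(|x-\beta_0|_2^2+\omega^2).
\end{equation}

\begin{lem}\label{l2}
With high probability, the following holds for all $\T$ with $|\T|\le Cp_0$. If $g=\beta_0-\beta^*(\T)$ satisfies $|g|_2^2\le Cp_0\la_n^2$, then
\[
\log(R_\T/R)\le C(|g|_2^2+\Delta_pp_0/n).
\]
\end{lem}

\noindent{\it Proof.} Write $x=\beta^*(\T)$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. Then
\[
R_\T=\tfrac12\Phi(-a+u)+\tfrac12\Phi(-a-u),\qquad
a=\frac{\delta^\top x}{2\|x\|_\Sigma},\quad u=\frac{(\hat\mu_a-\mu_a)^\top x}{\|x\|_\Sigma}.
\]
Since $|g|_2^2=o(\Delta_p)$, we have $a>0$ and $\|x\|_\Sigma^2\ge\Delta_p$. The number $\Delta_p-a^2$ is the squared $\Sigma$-distance from $\beta_0/2$ to the line through $x$. It therefore lies in $[0,c_0|g|_2^2/4]$.

By (\ref{dev}), with high probability,
\[
|(\hat\mu_a-\mu_a)^\top\beta_0|\le C\sqrt{\Delta_pp_0/n},\qquad|\hat\mu_a-\mu_a|_\infty\le C\sqrt{\log p/n}.
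\]
As $g$ is sparse, it follows that $\Delta_pu^2\le C(\Delta_pp_0/n+|g|_2^2)$. Concavity of $\log\Phi$ gives $R_\T\le\Phi(-a)\cosh(u\psi(a))$. Therefore
\[
\log(R_\T/R)\le(\Delta_p^{1/2}+1)(\Delta_p^{1/2}-a)+\tfrac12u^2(\Delta_p^{1/2}+1)^2 ,
\]
which is at most $C(\Delta_p-a^2+\Delta_pu^2)$. \qed

\subsection*{A.3. Proof of Theorem \ref{t1}}
Let $h$ be the first-stage error, and let $x$ be the first-stage solution restricted to $\A^*$. Then $x$ is a best approximation of that solution with at most $p_0$ nonzero entries, so $|x-\beta_0|_2\le2|h|_2$. Apply (\ref{comp}) with $x'=\beta^*(\A^*)$ and $\omega=\la_n\sqrt{p_0}$. Lemmas \ref{l1} and \ref{l2} give part (1).

If $c_p>14c_0\la_n\sqrt{p_0}$, then $|h|_\infty<c_p/2$, so $\A^*=\A$. Apply (\ref{comp}) with $x=\beta_0$ and $\omega=|\xi_\A|_2$. Bound (\ref{xi}) with $t=p_0$ and Lemma \ref{l2} give part (2). \qed

\subsection*{A.4. Proof of Theorem \ref{t2}}
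Take Model 1. The condition $\tau\le c\sqrt{p_0}$ ensures $m\ge1$, and hence
\begin{equation}\label{m}
mc_p^2\ge cp_0\la_n^2 .
\end{equation}
We work on $\E$, and the rest of the argument is deterministic. Let $\la\ge\la_n$, let $x$ solve (\ref{LP}), and put $r=\hat\delta-Sx$ and $h=x-\beta_0$. By (\ref{m}) and Proposition \ref{p1}, it suffices to show that $x$ vanishes on at least half of $H$ or at least half of $D$.

By linear programming duality, there is a vector $\gamma$ such that
\begin{equation}\label{kkt}
z:=S\gamma\in\partial|x|_1,\qquad r_i=\la\sgn(\gamma_i)\ \text{ whenever }\gamma_i\ne0 .
\end{equation}
Thus
\[
|x|_1=\gamma^\top(\hat\delta-r)=z^\top\beta_0+\gamma^\top\xi-\la|\gamma|_1\le|\beta_0|_1-\tfrac78\la|\gamma|_1 .
\]
Lemma \ref{l1} gives $|\gamma|_1\le8|h|_1/(7\la)\le Cp_0$. Also $\gamma^\top S\gamma=\gamma^\top z\le|\gamma|_1$. By (\ref{event}), $|\gamma|_2^2/c_0\le Cp_0+\epsilon_nN(\gamma)^2$, so $N(\gamma)\le C\sqrt{p_0}$.

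Since $Sh=\xi-r$, we can write
\begin{equation}\label{pert}
x=\beta_0-\Omega r+e,\qquad\gamma=\Omega z+e',
\end{equation}
where $e=\Omega\{\xi-(S-\Sigma)h\}$ and $e'=-\Omega(S-\Sigma)\gamma$. The matrix $\Omega$ is block diagonal with respect to $\A$ and $\A^c$. Hence (\ref{event}) and Lemma \ref{l1} give
\[
|e_\A|_2\le C\sqrt{p_0}\,(\la_n/C_0+\epsilon_n\la),\qquad|e'_\A|_2\le C\epsilon_n\sqrt{p_0}.
\]
Because $\Delta_p\ge p_0c_p^2/(4c_0)$, we have $\epsilon_n\le C\la_n/(C_0c_p)$. Together with (\ref{m}), this yields
\begin{equation}\label{small}
|e_\A|_2\le\eta\sqrt m\,\max(c_p,\la),\qquad|e'_\A|_2\le\eta\sqrt m,\qquad\eta=C/C_0 .
\end{equation}
We take $C_0$ so large that $\eta\le\rho/7$.

{\it Case 1: $\la\ge2c_p$.} For $j\in D$, (\ref{pert}) reads $x_j+r_j=c_p+e_j$ and $\gamma_j=z_j+e'_j$. Suppose that $x_j\ne0$ and $|e_j'|<1$. By (\ref{kkt}), $\gamma_j$ has the sign of $x_j$, so $r_j=\la\sgn(x_j)$. Then $|c_p+e_j|>\la$, and so $|e_j|>\la/2$. By (\ref{small}), at most $\eta^2m+4\eta^2m\le m/2$ entries of $x_D$ are nonzero.

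{\it Case 2: $\la_n\le\la<2c_p$.} For $i\in F\cup V$, the $i$th row of $\Omega$ has $l_1$ norm at most 3. Thus $x_i\ge b-6c_p+e_i\ge2c_p+e_i$. By (\ref{small}), we have $x_i>0$, and so $z_i=1$, for all but at most $\eta^2m$ indices in $F\cup V$. Let $\bar z$ be the average of $z$ over $V$. Since $m/|V|\le\alpha^2$,
\[
0\le1-\bar z\le2\eta^2m/|V|\le\alpha/2 .
\]

Call $i\in F$ bad if $z_i\ne1$ or $|e'_i|\ge\alpha/2$. The number of bad $i$ is at most
\[
\eta^2m+4\eta^2m/\alpha^2\le5\eta^2m\ell/\rho^2 .
\]
Call $j\in H$ bad if $|e_j|>c_p$ or if more than $\ell/4$ elements of $F_j$ are bad. The number of bad $j$ is at most $4\eta^2m+20\eta^2m/\rho^2\le m/2$.

Suppose that $j\in H$ is not bad and $x_j\ne0$. Put $s=\sgn(x_j)=z_j$. For each $i\in F_j$ that is not bad,
\[
\gamma_i=\alpha s+(1-\bar z)+e'_i
\]
has sign $s$, so $r_i=s\la$. Hence $s\sum_{i\in F_j}r_i\ge\la\ell/2$. Since $\alpha\ell\ge8\tau$, $c_p\le\tau\la$ and $\tau\ge1$,
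\[
|x_j|=s\Big(c_p-r_j-\alpha\sum_{i\in F_j}r_i+e_j\Big)\le2c_p+\la-4\tau\la<0 .
\]
This is impossible. Therefore $x$ vanishes on at least half of $H$. \qed

\subsection*{A.5. Proof of Theorem \ref{t3}}
We work on $\E$, with $\la\in[\la_n,2\la_n]$. Lemma \ref{l1} and (\ref{re}) show that $|\T_\la|\le Cp_0$, that the algorithm is well defined, and that Proposition \ref{p2} applies.

{\it Step 1: the noise on the selected sets.} We claim that, with high probability,
\begin{equation}\label{omega}
\omega^2:=\max_{\la_n\le\la\le2\la_n}|\xi_{\A\cup\T_\la}|_2^2\le C\Delta_pp_0/n .
\end{equation}
A union bound over all supports would cost a factor $\log p$. We avoid it by comparing with the noiseless solution, a device also used by van de Geer (2018).

By (\ref{affine}), (\ref{re}) and Lemma \ref{l1}, $|g_\la|_2\le C\la_n\sqrt{p_0}$. Then (\ref{der}) gives $|dz^\la/d\la|_\infty\le C\sqrt{p_0}/\la_n$. So there is a nonrandom grid of $O(\sqrt{p_0})$ points in $[\la_n,2\la_n]$ such that every $\la'$ in this interval has a grid point $\la$ with $|z^{\la'}-z^\la|_\infty\le1/4$. For this pair,
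\begin{equation}\label{cover}
\T_{\la'}\subseteq\{j:|z_j^\la|\ge3/4\}.
\end{equation}

Fix a grid point $\la$. Let $\beta^\circ$ solve (\ref{QP}) with $(\Sigma,\delta)$ in place of $(S,\hat\delta)$, and put $z^\circ=(\delta-\Sigma\beta^\circ)/\la$. Define
\[
\B=\A\cup\{j:|z^\circ_j|\ge1/2\},\qquad\zeta=\xi-(S-\Sigma)(\beta^\circ-\beta_0).
\]
Both $\B$ and $\beta^\circ$ are nonrandom. By Lemma \ref{l1}, $|\B|\le Cp_0$ and $|\beta^\circ-\beta_0|_2^2=o(\Delta_p)$. Apply (\ref{dev}) and (\ref{xi}) to singletons with $t=3\log p$, and to $\B$ with $t=2p_0$. With high probability, at all grid points,
\begin{equation}\label{zeta}
|\zeta|_\infty\le\la_n/8,\qquad|\zeta_\B|_2^2+|\xi_\B|_2^2\le C\Delta_pp_0/n .
\end{equation}

The vector $d=\check\beta^\la-\beta^\circ$ is sparse and satisfies
\[
Sd=\zeta-\la(z^\la-z^\circ).
\]
Monotonicity of the subdifferential gives $d_j(z_j^\la-z_j^\circ)\ge0$ for all $j$. For $j\notin\B$ we have $\beta_j^\circ=0$, and so $d_j(z_j^\la-z_j^\circ)\ge|d_j|/2$. Consequently $d^\top Sd\le d_\B^\top\zeta_\B$, and $|d|_2\le2c_0|\zeta_\B|_2$.

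Let $\mathcal N=\{j\notin\B:|z_j^\la|\ge3/4\}$. This set has at most $Cp_0$ elements by Lemma \ref{l1}. For $j\in\mathcal N$, $|(Sd)_j|\ge\la/4-\la_n/8\ge|\xi_j|$. Thus, by (\ref{re}),
\[
|\xi_{\mathcal N}|_2\le|(Sd)_{\mathcal N}|_2\le4c_0^2|\zeta_\B|_2 .
\]
By (\ref{cover}), $\A\cup\T_{\la'}\subseteq\B\cup\mathcal N$. Now (\ref{zeta}) proves (\ref{omega}).

{\it Step 2: a good point of the path.} We have $\int_{\la_n}^{2\la_n}\la^{-2}d\la=1/(2\la_n)$. By Proposition \ref{p2} and Lemma \ref{l1}, some $\la\in[\la_n,2\la_n]$ satisfies
\[
g_\la^\top Sg_\la+\xi^\top g_\la\le A:=Cp_0\la_n^3/c_p .
\]
The left side is at least $|g_\la|_2^2/(2c_0)-\omega|g_\la|_2$. Hence
\begin{equation}\label{good}
|g_\la|_2^2\le4c_0A+4c_0^2\omega^2 .
\end{equation}

Suppose in addition that $c_p\ge C\la_np_0^{1/3}$, with $C$ so large that $4c_0A\le c_p^2/2$. If $\A\not\subseteq\T_\la$, then $|g_\la|_2\ge c_p$, and (\ref{good}) gives $|g_\la|_2^2\le8c_0^2\omega^2$. If $\A\subseteq\T_\la$, then (\ref{comp}) with $x=\beta_0$ gives $|g_\la|_2^2\le C\omega^2$. So under this additional condition the term $A$ can be dropped.

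{\it Step 3: the selected point.} By definition, $q(\beta^*(\hat\T))\le q(\beta^*(\T_\la))$. Hence (\ref{comp}) gives
\[
|\beta^*(\hat\T)-\beta_0|_2^2\le C(|g_\la|_2^2+\omega^2).
\]
Steps 1 and 2 and Lemma \ref{l2} complete the proof. \qed

\subsection*{A.6. Proof of Theorem \ref{t4}}
For $\la\ge\la_n$, let $k(\la)\in\{0,\dots,\lceil\tau\rceil\}$ be an integer nearest to $c_p/\la$. Take Model 2, with $\K=\{k(\la)\}$ in part (1) and $\K=\{0,\dots,\lceil\tau\rceil\}$ in part (2). In the latter case $|\K|\le3\tau$. The assumptions ensure $m\ge1$. Thus $mc_p^2\ge cp_0\la_n^2$ in part (1), and $mc_p^2\ge cp_0\la_n^3/c_p$ in part (2).

By Proposition \ref{p1}, it suffices to show that, with high probability, $\check\beta^\la$ vanishes on $H_{k(\la)}$ for all $\la\ge\la_n$ with $k(\la)\in\K$. We use a primal--dual witness (Wainwright, 2009), uniformly in $\la$.

Fix $k\in\K$ and put $\I=\A\setminus H_k$. Let $x^\la$ minimize (\ref{QP}) over vectors supported on $\I$, and let $r^\la=\hat\delta-Sx^\la$. Then $r^\la_\I/\la\in\partial|x^\la_\I|_1$. If also $|r_j^\la|\le\la$ for all $j\notin\I$, then $x^\la$ solves the full program, and on $\E$ it equals $\check\beta^\la$.

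{\it Step 1: a uniform noise bound.} Put $u_\la=Zx^\la$, and let $G_j$ be the $j$th column of $Z\Omega$. For $j\notin\I$,
\[
(\Omega r^\la)_j=\beta_{0j}+W_j(\la),\qquad W_j(\la)=(\Omega(\hat\delta-\delta))_j-G_j^\top u_\la/n .
\]
For a row $X$ of $Z$, $\mathrm{Cov}(\Omega X,X)=I$, and $\Omega_{jj}=1$. So $G_j$ is a standard normal vector, independent of $\hat\delta$ and of the columns of $Z$ in $\I$. It is therefore independent of the whole curve $(u_\la)_{\la\ge\la_n}$.

For $\la<\la'$, the optimality conditions give
\[
(x^{\la'})^\top S(x^\la-x^{\la'})=(x^{\la'})^\top(r^{\la'}-r^\la)\ge(\la'-\la)|x^{\la'}|_1\ge0 .
\]
It follows that
\[
|u_\la-u_{\la'}|_2^2\le|u_\la|_2^2-|u_{\la'}|_2^2 .
\]
Given the curve, the increments of $G_j^\top u_\la$ thus have variances no larger than those of a Brownian motion at the times $|u_\la|_2^2$. Let $U=\sup_{\la\ge\la_n}|u_\la|_2$. By the Sudakov--Fernique inequality, the conditional mean of $\sup_\la G_j^\top u_\la$ is at most $U$. Gaussian concentration then gives
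\[
\sup_{\la\ge\la_n}|G_j^\top u_\la|\le U(1+\sqrt{6\log p})
\]
with probability at least $1-2p^{-3}$.

On $\E$, we have $(x^\la)^\top Sx^\la=\hat\delta^\top x^\la-\la|x^\la|_1\le\beta_0^\top Sx^\la$. Hence $U^2\le n\beta_0^\top S\beta_0\le Cn\Delta_p$. Also $(\Omega(\hat\delta-\delta))_j\sim N(0,n_1^{-1}+n_2^{-1})$. There are at most $p^2$ pairs $(k,j)$. With high probability, for all of them,
\begin{equation}\label{W}
\sup_{\la\ge\la_n}|W_j(\la)|\le C\sqrt{\Delta_p\log p/n}\le\la_n/8 .
\end{equation}

{\it Step 2: the optimality conditions.} Work on $\E$ and (\ref{W}), and let $k=k(\la)$. For $j\notin\A$, we have $r_j^\la=W_j(\la)$, so $|r_j^\la|<\la$. For $j\in H_k$,
\begin{equation}\label{hid}
r_j^\la/\la=(c_p/\la-k)+k(1-\bar z)+W_j(\la)/\la,
\end{equation}
where $\bar z$ is the average of $r_i^\la/\la$ over $V$. It remains to show that $0\le k(1-\bar z)\le1/4$, since (\ref{hid}) is then at most $1/2+1/4+1/8<1$ in absolute value.

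This is trivial for $k=0$. If $k\ge1$, then $\la\le2c_p$ and $k\le2c_p/\la$. The vector $h=x^\la-\beta_0$ satisfies
\[
S_{\I\I}h_\I=(\xi-r^\la)_\I+S_{\I H_k}(\beta_0)_{H_k}.
\]
Since $c_p\sqrt m\le\la_n\sqrt{p_0}$, (\ref{re}) gives $|h_\I|_2\le C\la\sqrt{p_0}$. An index $i\in V$ with $r_i^\la\ne\la$ has $x_i^\la\le0$, and so $|h_i|\ge b$. There are at most $Cp_0\la^2/b^2$ such indices. As $|V|\ge p_0/2$,
\[
0\le k(1-\bar z)\le\frac{2c_p}{\la}\cdot\frac{C\la^2}{b^2}\le\frac{4Cc_p^2}{b^2}.
\]
By (\ref{b}), this is at most $1/4$ when $C_1$ is large enough. \qed

\subsection*{A.7. Small tuning parameters}
We prove the claim in Section 4 for $p\ge n^2$. We use the following result of Gluskin (1989). If $Y_1,\dots,Y_M$ are independent standard normal vectors in $\mathbb R^d$, with $M/d\to\infty$ and $M\le2^d$, then with probability tending to one,
\[
\max_j|Y_j^\top v|\ge c\sqrt{\log(M/d)}\,|v|_2\quad\text{for all }v .
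\]
In both models, apply this to the columns $j\notin\A$ of $Z$, each extended by the standardized $\hat\delta_j$. Here $d=n-1$ and $M=p-p_0$.

A solution $x$ of either program satisfies $|\hat\delta-Sx|_\infty\le\la$. Therefore $\la\ge c\sqrt{x^\top Sx\,\log p/n}$. If $\la\le\la_n$, then on $\E$,
\[
\beta_0^\top Sx\ge\beta_0^\top S\beta_0-2\la_n|\beta_0|_1=(4+o(1))\Delta_p .
\]
Since $\beta_0^\top S\beta_0=(4+o(1))\Delta_p$, the Cauchy--Schwarz inequality gives $x^\top Sx\ge\Delta_p$. Hence $\la\ge c\sqrt{\Delta_p\log p/n}$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Belloni, A., Chernozhukov, V., 2013. Least squares after model selection in high-dimensional sparse models. Bernoulli 19, 521--547.

Bickel, P.J., Levina, E., 2004. Some theory for Fisher's linear discriminant function, `naive Bayes', and some alternatives when there are many more variables than observations. Bernoulli 10, 989--1010.

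Bickel, P.J., Ritov, Y., Tsybakov, A.B., 2009. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist. 37, 1705--1732.

Cai, T., Liu, W., 2011. A direct estimation approach to sparse linear discriminant analysis. J. Amer. Statist. Assoc. 106, 1566--1577.

Cai, T.T., Zhang, L., 2019. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. J. R. Stat. Soc. B 81, 675--705.

Cand\`es, E., Tao, T., 2007. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. Ann. Statist. 35, 2313--2351.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, 317--366.

Efron, B., Hastie, T., Johnstone, I., Tibshirani, R., 2004. Least angle regression. Ann. Statist. 32, 407--499.

Fan, J., Feng, Y., Tong, X., 2012. A road to classification in high dimensional space: the regularized optimal affine discriminant. J. R. Stat. Soc. B 74, 745--771.

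Gluskin, E.D., 1989. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR-Sb. 64, 85--96.

Kolar, M., Liu, H., 2015. Optimal feature selection in high-dimensional discriminant analysis. IEEE Trans. Inform. Theory 61, 1063--1083.

Mai, Q., Yang, Y., Zou, H., 2019. Multiclass sparse discriminant analysis. Statist. Sinica 29, 97--111.

Mai, Q., Zou, H., Yuan, M., 2012. A direct approach to sparse discriminant analysis in ultra-high dimensions. Biometrika 99, 29--42.

Meinshausen, N., 2007. Relaxed Lasso. Comput. Statist. Data Anal. 52, 374--393.

Meinshausen, N., Yu, B., 2009. Lasso-type recovery of sparse representations for high-dimensional data. Ann. Statist. 37, 246--270.

van de Geer, S., 2018. On tight bounds for the Lasso. J. Mach. Learn. Res. 19.

van de Geer, S., B\"uhlmann, P., Zhou, S., 2011. The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). Electron. J. Stat. 5, 688--749.

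Wainwright, M.J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inform. Theory 55, 2183--2202.

Wang, C., Cao, L., Miao, B., 2013. Optimal feature selection for sparse linear discriminant analysis and its applications in gene expression data. Comput. Statist. Data Anal. 66, 140--149.

Zhang, T., 2010. Analysis of multi-stage convex relaxation for sparse regularization. J. Mach. Learn. Res. 11, 1081--1107.
\par\endgroup
\end{document}
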